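# The Value of the Winning Price to a Bidding Agent in First Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Display advertisers often ask an automatic agent to buy a fixed number of impressions in first-price (FP) auctions. Some exchanges report the winning price after each auction, and others report only a win or a loss. Morishita et al. (2020) found experimentally that the second kind of feedback is almost as useful as the first. We ask how much the winning price is worth, and we answer up to an additive constant. An agent must win a given fraction of $n$ auctions whose prices follow a regular distribution, such as a truncated log-normal. For an explicit constant $\kappa$, its minimax overspend is $\kappa\log n$ if the distribution is known, $2\kappa\log n$ if it is unknown but prices are observed, and $\kappa(2\log n+\log\log n)$ if only wins and losses are observed. Each formula holds up to $O(1)$. The last term disappears if the agent is told one number, the density of the price at the target quantile.

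## Introduction

In display advertising, impressions are sold one at a time by auction, and advertisers delegate their bids to software agents. A typical campaign specifies how many impressions to buy and how much to spend. Ghosh et al. (2009) designed agents for such campaigns in second-price auctions. Morishita et al. (2020) studied the FP auction, in which the winner pays its own bid.

We work in their model, with prices rescaled to $[0,1]$. There are $n$ auctions, and the agent needs $d=fn$ impressions for a fixed $f\in(0,1)$. The highest competing bids $E_1,\dots,E_n$, called the *winning prices*, are i.i.d. from a continuous distribution $\mathcal P$ on $[0,1]$. The agent bids $B_j\in[0,1]$, obtains the outcome $W_j=\mathbf 1[E_j\le B_j]$, and pays $B_jW_j$. It then sees $E_j$ in the *fully observable* situation, and only $W_j$ in the *partially observable* situation.

Let $\theta=\mathcal P^{-1}(f)$ and let $t$ be the target spend per impression. If $\mathcal P(t)>f$, bidding $t$ until the quota is filled meets both targets except with exponentially small probability. We therefore study the case $t\le\theta$, in which the agent should fill the quota as cheaply as it can. We call an agent *exact* if it wins exactly $d$ auctions almost surely. Its *overspend* is
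$$R_n=\mathrm E\Big[\sum_{j=1}^nB_jW_j\Big]-d\theta .$$

Morishita et al. (2020) report that their agent for the partially observable situation nearly matches their agent for the fully observable one. They also remark that keeping price logs is expensive. This raises a question: how much money do the logs save the best possible agent?

Earlier results are too coarse to answer it. Without regularity, win/lose feedback can force regret of order $n^{2/3}$ in related bidding problems (Aggarwal, Fikioris, and Zhao 2024). For pricing a fixed inventory under known smooth demand, the loss against the fluid benchmark is $\Theta(\log n)$ (Jasin 2014; Wang and Wang 2022). For online linear programs with fully observed requests, the regret is $\Theta(\log n)$ whether or not the distribution is known (Bray 2019). The closest work is in sequential estimation. Lai and Robbins (1979; 1981) showed that stochastic approximation attains the same leading $\log n$ cost whether the slope of the response curve is known or estimated. Kipnis and Duchi (2022) showed that adaptive one-bit measurements attain the efficiency of the sample median. These results suggest that the two kinds of feedback agree to first order. To separate them we need the second term, which to our knowledge has not been determined in either line of work.

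Let
$$\sigma^2=f(1-f),\qquad \beta=\mathcal P'(\theta),\qquad \lambda=\frac1\beta-\frac{f\mathcal P''(\theta)}{2\beta^3},\qquad \kappa=\lambda\sigma^2 .$$
Let $V_n$ be the infimum, over exact agents, of the supremum of $R_n/\kappa$ over a rich class of regular distributions (Definitions 1 and 2). We prove the following.

| Information available to the agent | $V_n$ |
|---|---|
| the distribution $\mathcal P$ | $\log n+O(1)$ |
| all past winning prices | $2\log n+O(1)$ |
| past wins and losses | $2\log n+\log\log n+O(1)$ |
| past wins and losses, and the number $\beta$ | $2\log n+O(1)$ |

Thus learning doubles the overspend, and the winning prices are worth $\kappa\log\log n+O(1)$.

The proof explains the three terms. Filling the quota exactly costs $\kappa\log n$. A partially informed agent also pays $2\kappa$ for each nat of information that its outcomes carry about $\mathcal P$. Locating $\theta$ to within $n^{-1/2}$ therefore costs another $\kappa\log n$. While the agent does so, its bids scatter enough to reveal $\beta$ to within $(\log n)^{-1/2}$, and this unavoidable information costs $\kappa\log\log n$.

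We first treat the fully observable situation, using an algorithm called Sort-Then-Bid. We then prove the lower bound for the partially observable situation and attain it with Match-Then-Bid. Lastly, we apply the results to log-normal prices.

## Fully Observable Situation

We begin with the assumptions and with two accounting lemmas that serve both situations.

**Definition 1.** *Let $K\ge2$. The distribution $\mathcal P$ is **$K$-regular** if there are $\theta\in(0,1)$ and $\beta,\lambda\in[1/K,K]$ such that, for all $x\in[0,1]$, the quantities $y=\mathcal P(x)-f$ and $G(x)=(x-\theta)\mathcal P(x)-fy/\beta$ satisfy*
$$|y-\beta(x-\theta)|\le K(x-\theta)^2, \tag{1}$$
$$|G(x)-\lambda y^2|\le K|y|^3,\qquad G(x)\ge y^2/K. \tag{2}$$

We set $\kappa=\lambda\sigma^2$. For smooth $\mathcal P$, Taylor expansion gives the formulas in the Introduction. The last inequality ensures that the constant bid $\theta$ is cheaper than any other mixture of bids with winning rate $f$.

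By (1) and monotonicity, $y$ has the sign of $x-\theta$, and
$$\frac{|x-\theta|}{4K^3}\le|y|\le2K|x-\theta|,\qquad \frac{\sigma^2}{2K}\le\theta\le1-\frac{\sigma^2}{2K}. \tag{3}$$

**Definition 2.** *A class of $K$-regular distributions is **rich** if it has a member $\mathcal P_0$, of class $C^3$ near its $f$-quantile, such that $F\circ\mathcal P_0$ is a member for every distribution function $F$ on $[0,1]$ sufficiently close to the identity in $C^3$ with $F(0)=0$.*

Every regular $\mathcal P_0$ that is $C^3$ near its quantile lies in a rich class, after enlarging $K$. To see this, take a small closed interval around the quantile on which $\mathcal P_0'>0$ and $G''>0$. Outside it, $G$ and $|y|$ are bounded away from zero. These properties survive perturbations that are uniformly small and $C^3$-small on the interval. Since $G(\theta)=G'(\theta)=0$, Taylor's theorem then gives (1) and (2) with a common $K$.

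Throughout, $n$ is large and $\|\cdot\|_p$ is the $L^p$ norm. The constants $c,C>0$ may change from line to line. They depend only on $f$, $K$, the prior in use, and the order $p$ of any moment involved. Here is the notation for auction $j$.

- $k=n-j+1$: the number of auctions left.
- $r_j=(d-\sum_{i<j}W_i)/k$: the winning rate still required, and $u_j=r_j-f$.
- $q_j=\mathcal P(B_j)$: the winning rate of the bid, with $y_j=q_j-f$ and $\xi_j=W_j-q_j$.
- $e_j=B_j-\theta$: the error of the bid, and $S_j=\sum_{i\le j}e_i^2$.
- $Z=\sum_{j\le n}\mathrm E|y_j|^3$: the quantity that controls the remainders.

For an exact agent, $u_1=0$, $y_n=u_n$, and
$$R_n=\sum_j\mathrm E\,G(B_j),\qquad u_{j+1}=u_j+\frac{r_j-W_j}{k-1}\quad(j<n). \tag{4}$$
Moreover, $u_j$ is the conditional mean of $k^{-1}\sum_{i\ge j}y_i$ given the past. Hardy's inequality states that $\sum_k(k^{-1}\sum_{i\le k}x_i)^3\le\frac{27}8\sum_ix_i^3$ for $x_i\ge0$. Together with the inequalities of Jensen and Hölder, it gives
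$$\sum_j\mathrm E|u_j|^3\le4Z,\qquad \sum_j\Big(\frac1j+\frac1k\Big)\mathrm E\big[|y_j|+|u_j|\big]\le CZ^{1/3}. \tag{5}$$

The first lemma reduces upper bounds to tracking the required rate.

**Lemma 1.** *For every exact agent and every $K$-regular $\mathcal P$,*
$$R_n/\lambda\le\sigma^2\log n+\sum_j\mathrm E(q_j-r_j)^2+C(1+Z).$$

*Proof.* For $j<n$, expanding the recursion in (4) gives
$$\mathrm E\big[y_j^2+(k-1)u_{j+1}^2-ku_j^2\big]=\mathrm E(q_j-r_j)^2+\frac{\mathrm E[(q_j-r_j)^2+q_j(1-q_j)]}{k-1}.$$
The left sides sum to $\sum_{j\le n}\mathrm Ey_j^2$. The last numerator is at most $\sigma^2+\mathrm E[2|y_j|+|u_j|]$. Now apply (5) and (2). □

For lower bounds, we draw $\mathcal P$ from a prior on $K$-regular distributions. All expectations, including those in $Z$, then average over the prior. By conditioning on its random seed, we may assume that the agent is deterministic. Let $\mathcal H_j$ be its information before auction $j$, and put
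$$\bar q_j=\mathrm E[q_j\mid\mathcal H_j],\qquad a_j=\bar q_j-f,\qquad \Delta_j=q_j-\bar q_j .$$
By Jensen's inequality, $\sum_j\mathrm E|a_j|^3\le Z$.

**Lemma 2.** *If an exact agent satisfies $\sum_j\mathrm E|\Delta_j|^3\le C$, then*
$$\mathrm E[R_n/\lambda]\ge\sigma^2\log n+\sum_j\mathrm E\Delta_j^2+cZ-C .$$

*Proof.* By (2), $G/\lambda\ge y^2-K^2|y|^3$ and $K^4|y|G/\lambda\ge K^2|y|^3$. Adding these gives $G/\lambda\ge y^2/(1+K^4|y|)$. Hence
$$G/\lambda\ge h(y)+c|y|^3,\qquad\text{where } h(y)=\frac{y^2}{1+2K^4|y|}.$$
Since $h''(y)=2(1+2K^4|y|)^{-3}$, the function $h$ is convex and
$$h(a+b)\ge h(a)+h'(a)b+b^2-Cb^2(|a|+|b|). \tag{6}$$
Apply (6) to $y_j=a_j+\Delta_j$. The linear term has mean zero, so Hölder's inequality gives
$$\sum_j\mathrm Eh(y_j)\ge\sum_j\mathrm Eh(a_j)+\sum_j\mathrm E\Delta_j^2-C(1+Z^{1/3}). \tag{7}$$

Given $\mathcal H_j$, the outcome $W_j$ is Bernoulli with mean $\bar q_j$. For $j<n$, we have $u_{j+1}=\bar u+(\bar q_j-W_j)/(k-1)$, where $\bar u=(ku_j-a_j)/(k-1)$. Convexity gives $h(a_j)+(k-1)h(\bar u)\ge kh(u_j)$. Applying (6) at $\bar u$, we obtain
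$$h(a_j)+(k-1)\mathrm E[h(u_{j+1})\mid\mathcal H_j]-kh(u_j)\ge\frac{\sigma^2-C(|a_j|+|u_j|+1/k)}{k-1}.$$
We take expectations and sum, using $u_1=0$, $a_n=u_n$ and (5). This yields $\sum_j\mathrm Eh(a_j)\ge\sigma^2\log n-C(1+Z^{1/3})$. Finally, $cZ-CZ^{1/3}\ge cZ/2-C'$ for a constant $C'$. □

We also use Burkholder's inequality. If martingale differences satisfy $|X_i|\le b_i$, where the $b_i$ may be random, then $\|\sum X_i\|_p\le C\|\sum b_i^2\|_{p/2}^{1/2}$ for $p\ge2$.

**Corollary 1.** *If $\mathcal P$ is known, the optimal overspend is $\kappa\log n+O(1)$.*

*Proof.* Lemma 2 with $\Delta_j=0$ gives the lower bound. For the upper bound, use the re-solving rule (Jasin 2014), which bids so that $q_j=r_j$. This agent is exact, and $u_j=y_j$ is a martingale. By (4) and Burkholder's inequality, $\|u_j\|_3\le Ck^{-1/2}$. Hence $Z\le C$, and Lemma 1 applies. □

### Sort-Then-Bid

When prices are observed, the agent can bid an empirical quantile, as in the Learn-Then-Bid algorithm of Ghosh et al. (2009). *Sort-Then-Bid* (STB) updates both the sample and the required rate after every auction.

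**Algorithm 1** Sort-Then-Bid$(f,n)$

For $j=1,\dots,n$:

1. Sort the past prices as $E_{(1)}<\dots<E_{(j-1)}$. Set $E_{(0)}=0$ and $E_{(j)}=1$.
2. Round $jr_j$ up or down at random to an integer $i_j$ with mean $jr_j$.
3. Bid $E_{(i_j)}$.

We recall the following tool (Dvoretzky, Kiefer, and Wolfowitz 1956; Massart 1990).

**Theorem 1** (DKW inequality)**.** *The empirical distribution function $\widehat{\mathcal P}_m$ of $m$ prices satisfies $\Pr(\sup_x|\widehat{\mathcal P}_m(x)-\mathcal P(x)|>\epsilon)\le2e^{-2m\epsilon^2}$.*

**Theorem 2.** *STB is exact, and $R_n/\kappa\le2\log n+C$ for every $K$-regular $\mathcal P$.*

*Proof.* STB bids $0$ when $r_j=0$ and $1$ when $r_j=1$, so it is exact. It wins auction $j$ exactly when the rank of $E_j$ among $E_1,\dots,E_j$ is at most $i_j$. These ranks are independent and uniform. Given the earlier ranks and roundings, $W_j$ therefore has mean $r_j$. Thus $u_j$ is a martingale, $\mathrm Er_j=f$, and $\|u_j\|_3\le Ck^{-1/2}$.

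The first $j-1$ ranks are independent of the sorted values of the first $j-1$ prices. Hence, given $r_j$ and $i_j=i$, the rate $q_j$ is $\mathrm{Beta}(i,j-i)$, degenerate if $i\in\{0,j\}$. Its mean is $i/j$ and its variance is $\frac ij(1-\frac ij)/(j+1)$. By concavity of $x(1-x)$,
$$\mathrm E(q_j-r_j)^2\le\frac{\sigma^2}{j+1}+\frac1{j^2}.$$
Theorem 1 gives $\|q_j-r_j\|_3\le Cj^{-1/2}$, so $Z\le C$. Lemma 1 finishes the proof. □

The matching lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995).

**Theorem 3.** *In the fully observable situation, $V_n=2\log n+O(1)$ for every rich class.*

*Proof.* Only the lower bound remains. Let $\varphi_i(w)=\sqrt2\cos(\pi iw)$, and let $F_v$ have density $p_v=1+\sum_{i\ge1}v_i\varphi_i$ on $[0,1]$. Draw the $v_i$ independently, with densities $\nu_i(x)=\alpha_i^{-1}\cos^2(\pi x/2\alpha_i)$ on $[-\alpha_i,\alpha_i]$, where $\alpha_i=\epsilon i^{-4}$. For a small fixed $\epsilon$, we have $\frac12\le p_v\le\frac32$, and $\mathcal P=F_v\circ\mathcal P_0$ belongs to the class. By Theorem 1,
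$$\|\Delta_j\|_3\le2\|q_j-\widehat{\mathcal P}_{j-1}(B_j)\|_3\le Cj^{-1/2}\qquad(j\ge2),$$
so Lemma 2 applies.

Define $g_v=p_v\cdot(\mathbf 1[F_v\le f]-f)$ and $w_j=\mathcal P_0(B_j)$. Then
$$\int_0^1g_v=0,\qquad\int_0^1\frac{g_v^2}{p_v}=\sigma^2,\qquad\int_0^{w_j}g_v=\min(q_j,f)-fq_j\ge\sigma^2-|y_j| .$$
The cosine coefficients of $g_v$ are $\gamma_i(v)=\int_0^{F_v^{-1}(f)}p_v\varphi_i-fv_i$. Writing $\partial_i=\partial/\partial v_i$, direct differentiation gives $|\partial_i\gamma_i|\le C$. The total variation of $g_v$ is bounded, so $|\gamma_i|\le C/i$. Hence $g_{v,N}=\sum_{i\le N}\gamma_i\varphi_i$ is within $CN^{-1/2}$ of $g_v$ in $L^2$.

Fix $j$ and take $N=\lceil j^{1/9}\rceil$. Let $X_l=\mathcal P_0(E_l)$, which has density $p_v$ given $v$. Conditionally on $(v_i)_{i>N}$, the joint density of $v_1,\dots,v_N$ and the past prices is $L=\prod_{i\le N}\nu_i(v_i)\prod_{l<j}p_v(X_l)$, where the prices have base measure $\mathcal P_0$. Put
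$$D=\frac1L\sum_{i\le N}\partial_i(\gamma_iL)=\sum_{l<j}\frac{g_{v,N}(X_l)}{p_v(X_l)}+\sum_{i\le N}\Big(\partial_i\gamma_i+\gamma_i\frac{\nu_i'(v_i)}{\nu_i(v_i)}\Big).$$
Given $v$, the terms of the first sum are independent and centered. The second sum has $L^2$ norm at most $CN^4$. Therefore $\mathrm ED^2\le j(\sigma^2+Cj^{-1/18})$.

In $\Delta_j=F_v(w_j)-\bar q_j$, both $w_j$ and $\bar q_j$ are functions of the past prices alone. Each $\nu_i$ vanishes at its endpoints, so integration by parts gives
$$-\mathrm E[\Delta_jD]=\mathrm E\int_0^{w_j}g_{v,N}\ge\sigma^2-\mathrm E|y_j|-Cj^{-1/18}.$$
Since $\Delta_j^2\ge-2\Delta_jD/j-D^2/j^2$, we get
$$\mathrm E\Delta_j^2\ge\big(\sigma^2-2\mathrm E|y_j|-Cj^{-1/18}\big)/j .$$
By (5), the sum over $j$ is at least $\sigma^2\log n-C(1+Z^{1/3})$. Lemma 2 now gives $\mathrm E[R_n/\kappa]\ge2\log n-C$. □

## Partially Observable Situation

STB never needs the slope $\beta$, because one price shows the outcome of every possible bid. An agent that sees only $W_j$ must instead combine outcomes obtained at different bids. In this section agents are deterministic, so for fixed $\theta$ the sum $S_j$ is a function of the outcomes. We write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

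Two lemmas are used in both the lower and the upper bound. The first is a change of measure.

**Lemma 3.** *Let $\mathbb U$ be a law for the outcomes under which every conditional winning probability is within $\delta\le\sigma^2/2$ of $f$. For every $A\ge0$ and every function $X\in[0,1]$ of $W_1,\dots,W_j$,*
$$\mathrm E_{\mathcal P}\big[X\mathbf 1[S_j\le A]\big]\le e^{C(A+j\delta^2)}\,\mathrm E_{\mathbb U}\big[X\mathbf 1[S_j\le A]\big]^{1/2}.$$

*Proof.* Let $Y_i$ be the likelihood ratio of the first $i$ outcomes under $\mathcal P$ against $\mathbb U$. If $r$ is the conditional winning probability under $\mathbb U$, then
$$\mathrm E_{\mathbb U}[Y_i^2\mid\text{past}]=Y_{i-1}^2\Big(1+\frac{(q_i-r)^2}{r(1-r)}\Big)\le Y_{i-1}^2e^{C(e_i^2+\delta^2)}.$$
Hence $\mathrm E_{\mathbb U}[Y_j^2e^{-C(S_j+j\delta^2)}]\le1$. Apply the Cauchy–Schwarz inequality. □

The second lemma shows that scattered bids reveal the slope. Let $m=\lfloor\eta n\rfloor$ for a constant $\eta\in(0,1]$, let $T=\lfloor n^{1/4}\rfloor$, and let $\bar B$ be the mean of the first $m$ bids. Define
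$$\hat\beta=\frac{\sum_{j\le T}(B_j-\bar B)(W_j-f)}{\sum_{j\le T}(B_j-\bar B)^2},\qquad \hat\theta=\bar B-\frac1{m\hat\beta}\sum_{j\le m}(W_j-f). \tag{8}$$
Here $0/0=1$, the estimate $\hat\beta$ is projected onto $[1/K,K]$ before use, and $\hat\theta$ is projected onto $[0,1]$. By (1),
$$\sum_{j\le m}(W_j-f)=\beta m(\bar B-\theta)+\sum_{j\le m}\xi_j+O(S_m). \tag{9}$$

**Lemma 4.** *Fix a constant $c_1>0$. If $S_T\ge c_1\log n$ and $S_m\le\sqrt n$, then*
$$|\hat\beta-\beta|\le\frac C{\log n}\Big(1+\Big|\sum_{j\le T}e_j\xi_j\Big|+\sum_{j\le T}|e_j|^3\Big).$$

*Proof.* We have $T|\bar B-\theta|\le T\sqrt{S_m/m}\le C$. So replacing $\bar B$ by $\theta$ changes the numerator and the denominator of $\hat\beta$ by $O(1)$. The denominator becomes $S_T$. By (1), the numerator becomes $\beta S_T+\sum_{j\le T}e_j\xi_j+O(\sum_{j\le T}|e_j|^3)$. Projection does not increase the error. □

### Lower Bound

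A *two-parameter family* is a family of $K$-regular distributions $\mathcal P_v$, indexed by their own values $v=(\theta,\beta)$ in a nondegenerate rectangle, such that $\sup_x|\mathcal P_v(x)-\mathcal P_{v'}(x)|\le C|v-v'|$.

Every rich class contains one. Take $F\circ\mathcal P_0$ with $F(w)=w+w(1-w)(\epsilon_1+\epsilon_2(w-f))$. At the origin, $\partial\theta/\partial\epsilon_1\ne0$, $\partial\theta/\partial\epsilon_2=0$ and $\partial\beta/\partial\epsilon_2\ne0$, so the inverse function theorem applies.

Draw $v$ uniformly from the rectangle, and let $I$ be the mutual information between $v$ and $(W_1,\dots,W_n)$. The next two lemmas do not require exactness.

**Lemma 5.** *Every agent satisfies $\sum_j\mathrm E|\Delta_j|^3\le C$ and*
$$2\sigma^2I\le\sum_j\mathrm E\Delta_j^2+C(1+Z^{5/6}).$$

*Proof.* For $\epsilon\in(0,1)$, cut the rectangle into at most $C\epsilon^{-2}$ cells such that distribution functions in one cell differ by at most $\epsilon$. Let $J$ be the cell containing $v$. Then $\mathrm E[q_j\mid J,\mathcal H_j]$ is within $\epsilon$ of $q_j$. The chain rule and Pinsker's inequality give
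$$\log\frac C{\epsilon^2}\ge I(J;W_1,\dots,W_n)=\sum_j\mathrm E\,\mathrm{kl}\big(\mathrm E[q_j\mid J,\mathcal H_j]\,\big\|\,\bar q_j\big)\ge2\sum_j\mathrm E(|\Delta_j|-\epsilon)_+^2 .$$
Integrating over $\epsilon\in(0,1)$ proves the first claim.

The chain rule also gives $I=\sum_j\mathrm E\,\mathrm{kl}(q_j\|\bar q_j)$. We distinguish two cases.

Case 1: $|a_j|\le\sigma^2/2$. Then $2\sigma^2\mathrm{kl}(q_j\|\bar q_j)\le\Delta_j^2+C\Delta_j^2(|a_j|+|\Delta_j|)$. This follows from Taylor's theorem if $|\Delta_j|\le\sigma^2/4$, and from the boundedness of the left side otherwise.

Case 2: $|a_j|>\sigma^2/2$. The binary entropy $H$ is $\frac12$-Hölder, so
$$\mathrm E[\mathrm{kl}(q_j\|\bar q_j)\mid\mathcal H_j]=\mathrm E[H(\bar q_j)-H(q_j)\mid\mathcal H_j]\le C\,\mathrm E\big[|a_j|^{5/2}|\Delta_j|^{1/2}\mid\mathcal H_j\big].$$

By Hölder's inequality and the first claim, the errors in both cases sum to at most $C(1+Z^{5/6})$. □

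**Lemma 6.** *If $\mathrm ES_n\le C\log n$, then $2I\ge\log n+\log\log n-2\log(1+Z)-C$.*

*Proof.* Take $m=n$ in (8) and (9). Among densities with a given mean absolute value, the Laplace density maximizes entropy. So a variable that can be estimated with mean absolute error $\epsilon$ has conditional differential entropy at most $\log(2e\epsilon)$.

Given $\beta$, estimate $\theta$ by $\bar B-\sum_j(W_j-f)/(n\beta)$. By (9), the mean absolute error is at most $C/\sqrt n$. The entropy of $\theta$ given $\beta$ and the outcomes is therefore at most $C-\frac12\log n$.

Next we show that the bids must scatter. Let $\mathbb U$ make the outcomes i.i.d. Bernoulli$(f)$, independently of $v$. The event $S_T\le A$ confines $\theta$ to an interval of length $2\sqrt{A/T}$ centered at the mean of the first $T$ bids. Its probability under $\mathbb U$ and the prior is thus at most $C\sqrt{A/T}$. Lemma 3 with $\delta=0$, followed by Jensen's inequality over the prior, gives
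$$\Pr(S_T\le A)\le Ce^{CA}(A/T)^{1/4}.$$
For $A=c_1\log n$ with $c_1$ small, this is at most $Cn^{-c}$. Markov's inequality gives $\Pr(S_n>\sqrt n)\le Cn^{-c}$.

We have $\mathrm E(\sum_{j\le T}e_j\xi_j)^2\le\mathrm ES_n\le C\log n$, and $\sum_j\mathrm E|e_j|^3\le CZ$ by (3). Lemma 4 now yields $\mathrm E|\hat\beta-\beta|\le C(1+Z)/\sqrt{\log n}$. Hence the entropy of $\beta$ given the outcomes is at most $C+\log(1+Z)-\frac12\log\log n$. Subtract the two conditional entropies from the entropy of the prior, which is a constant. □

**Theorem 4.** *On every two-parameter family, every exact agent in the partially observable situation satisfies*
$$\mathrm E[R_n/\kappa]\ge2\log n+\log\log n-C .$$
*If $\beta$ is fixed and only $\theta$ is drawn uniformly, then $\mathrm E[R_n/\kappa]\ge2\log n-C$.*

*Proof.* We may assume $\mathrm E[R_n/\kappa]\le3\log n$. Then (2)–(4) give $\mathrm ES_n\le C\log n$. Lemmas 2 and 5 give
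$$\mathrm E[R_n/\kappa]\ge\log n+2I+cZ-C .$$
Apply Lemma 6, noting that $cZ-2\log(1+Z)$ is bounded below. If $\beta$ is fixed, Lemma 5 is unchanged, and the estimate of $\theta$ in Lemma 6 gives $2I\ge\log n-C$. □

### Match-Then-Bid

*Match-Then-Bid* (MTB) has an exploration phase and an exploitation phase. During exploration, it keeps a posterior on the quantile and the slope, and chooses the bid whose predicted winning rate is the required one. This idea goes back to probabilistic bisection (Horstein 1963) and Bayesian dose finding (O'Quigley, Pepe, and Fisher 1990). The moving target $r_j$ is the one used in Binary-Search-Then-Bid (Morishita et al. 2020). During exploitation, MTB corrects its bid linearly, with a larger gain when it is far from schedule.

Write $[x]_\rho$ for the projection of $x$ onto $[-\rho,\rho]$. The algorithm uses the following.

- $\rho\le\sigma^2/(2K^2)$, $\eta\le\sigma^2$ and $\tau\le\sigma^2/2$: small positive constants that depend only on $f$ and $K$. They are fixed in Lemmas 7, 9 and 11.
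- $m=\lfloor\eta n\rfloor$, $\delta=\sqrt{(\log n)/n}$ and $\Gamma=4K^3/\sigma^2$.
- $\nu_0$: the uniform distribution on $\Theta=[\frac{\sigma^2}{2K},1-\frac{\sigma^2}{2K}]\times[\frac1K,K]$.
- $M_v(x)=f+[b(x-z)]_\rho$ for $v=(z,b)\in\Theta$: a working model of the winning rate. We do not assume that it is correct.

**Algorithm 2** Match-Then-Bid$(f,n,K)$

1. For $j=1,\dots,m$:
   - Set $s_j=[u_j]_\delta$.
   - Bid the smallest $B_j\in[0,1]$ with $\int M_v(B_j)\,\nu_{j-1}(dv)=f+s_j$.
   - Set $\nu_j(dv)\propto M_v(B_j)^{W_j}(1-M_v(B_j))^{1-W_j}\,\nu_{j-1}(dv)$.
2. Compute $\hat\beta$ and $\hat\theta$ by (8).
3. For $j=m+1,\dots,n$:
   - Set $\tau_j=\min\{\tau,(\log n)/\sqrt k\}$.
   - If $|u_j|\le\tau_j$, bid $\hat\theta+u_j/\hat\beta$. Otherwise bid $\hat\theta+\Gamma u_j$. Project the bid onto $[0,1]$.

The bid in step 1 exists because $M_v(0)=f-\rho$, $M_v(1)=f+\rho$ and $\delta\le\rho$. Since $m\le\min\{d,n-d\}$, the quota is still feasible after exploration. Step 3 bids $0$ when $r_j=0$ and $1$ when $r_j=1$. Hence MTB is exact.

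Fix a $K$-regular $\mathcal P$. Probabilities without a subscript refer to it. Let $\Pr_v$ be the law of the exploration outcomes when a bid $x$ wins with probability $M_v(x)$, and let $\mathbb U=\int\Pr_v\,\nu_0(dv)$. By step 1, the conditional winning probability under $\mathbb U$ is $f+s_j$, so Lemma 3 applies to $\mathbb U$.

The posterior density $\ell_j(v)=(d\nu_j/d\nu_0)(v)$ equals the likelihood ratio of $\Pr_v$ against $\mathbb U$ on the first $j$ outcomes. Its logarithm is $Cj$-Lipschitz in $v$, and it integrates to one. Integrating over a ball of radius $1/j$ therefore gives $\ell_j(v)\le Cj^2$ on $\Theta$. We also note that $j\delta^2\le1+\log j$ for $j\le n$.

We start with a rough bound on the bids.

**Lemma 7.** *If $\rho$ is small enough, then for all $j\le m$ and $v=(z,b)\in\Theta$,*
$$\mathrm Ee^{cS_j}\le Cj^2,\qquad \mathrm E_v\exp\Big(c\sum_{i\le j}(B_i-z)^2\Big)\le Cj^2 .$$
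*The constants do not depend on $\eta$.*

*Proof.* Let $v^*=(\theta,\beta)$, $\mu=M_{v^*}(B_i)$ and $r=f+s_i$. The conditional mean of $(\ell_i(v^*)/\ell_{i-1}(v^*))^{-1/2}$ is
$$\sqrt{\mu r}+\sqrt{(1-\mu)(1-r)}+(q_i-\mu)\psi,\qquad\text{where }\psi=\sqrt{\frac r\mu}-\sqrt{\frac{1-r}{1-\mu}} .$$
The first two terms sum to at most $1-(\mu-r)^2/2$. The factor $\psi$ has the sign of $r-\mu$, and $|\psi|\le C_f|\mu-r|$ with $C_f$ depending only on $f$.

If $\beta|e_i|\le\rho$, then (1) gives $|q_i-\mu|\le K^3\rho|\mu-f|$. If $\beta e_i>\rho$, then $\mu=f+\rho$ and $\psi\le0$, while monotonicity and (1) give $q_i\ge\mathcal P(\theta+\rho/\beta)\ge\mu-K^3\rho^2$. The case $\beta e_i<-\rho$ is symmetric. Choose $\rho$ with $C_fK^3\rho\le\frac14$. In all cases,
$$(q_i-\mu)\psi\le\tfrac14|\mu-f||\mu-r| .$$

Since $|r-f|\le\delta$, the conditional mean is at most
$$1-\frac{(\mu-r)^2}8+\frac{\delta^2}8\le1-\frac{(\mu-f)^2}{16}+\frac{\delta^2}4 .$$
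Moreover, $|\mu-f|\ge\rho|e_i|$. Therefore $\ell_j(v^*)^{-1/2}\exp(\rho^2S_j/16-j\delta^2/4)$ is a supermartingale starting at one. The bounds on $\ell_j$ and $j\delta^2$ give the first claim. The second follows in the same way with $v$ in place of $v^*$, because under $\Pr_v$ the term containing $\psi$ is absent. □

In particular, $\|S_m\|_p\le C\log n$ for each fixed $p$. Next we show that every bid is accurate, although the bids still scatter.

**Lemma 8.** *For $j\le m$ and fixed $p$, $\|e_j\|_p\le Cj^{-2/5}$. For some $c_1>0$, $\Pr(S_T\le c_1\log n)\le Cn^{-c}$.*

*Proof.* Let $\mathcal A_j=\{(z,b)\in\Theta:|z-\theta|>j^{-2/5}\}$ and $\mathcal G_j=\{S_j\le j^{1/10}\}$. On $\mathcal G_j$, every $v\in\mathcal A_j$ satisfies $\sum_{i\le j}(B_i-z)^2\ge j^{1/5}/2-j^{1/10}$. By Lemma 7,
$$\mathrm E_{\mathbb U}\big[\nu_j(\mathcal A_j)\mathbf 1[\mathcal G_j]\big]=\int_{\mathcal A_j}\Pr\nolimits_v(\mathcal G_j)\,\nu_0(dv)\le Ce^{-cj^{1/5}}. \tag{10}$$
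We use Lemma 3 on $\mathcal G_j$ and Lemma 7 on its complement. This gives $\mathrm E\nu_j(\mathcal A_j)\le Ce^{-cj^{1/10}}$.

Suppose that $j<m$ and $e_{j+1}=j^{-2/5}+w$ with $0<w\le1$. Then $M_v(B_{j+1})-f$ is at least $\rho w$ outside $\mathcal A_j$, and at least $-\rho$ on it. Step 1 forces $\delta\ge\rho(w-2\nu_j(\mathcal A_j))$. Negative errors are symmetric, so
$$|e_{j+1}|\le j^{-2/5}+\delta/\rho+2\nu_j(\mathcal A_j).$$
This proves the first claim.

By (10), $\mathbb U(\mathcal G_T)\le\nu_0(\Theta\setminus\mathcal A_T)+Ce^{-cT^{1/5}}\le CT^{-2/5}$. For large $n$, we have $c_1\log n\le T^{1/10}$ and $T\delta^2\le1$. Lemma 3 then gives $\Pr(S_T\le c_1\log n)\le Cn^{Cc_1}T^{-1/5}$. Take $c_1$ small. □

We can now describe the state of the agent at the end of exploration.

**Lemma 9.** *If $\eta$ is small enough, then*
$$\Pr\Big(\max_{j\le m+1}|u_j|>\delta\Big)\le\frac C{n^2},\qquad\|\hat\beta-\beta\|_8\le\frac C{\sqrt{\log n}},\qquad\|\hat\theta-\theta\|_4\le\frac C{\sqrt n}.$$

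*Proof.* For $j\le m+1$, (3) gives
$$|u_j|\le\frac2n\Big(2K\sqrt{mS_m}+\Big|\sum_{i<j}\xi_i\Big|\Big).$$
By Lemma 7, Azuma's inequality and a union bound, the bracket is at most $C\sqrt{m\log n}$ for all these $j$, with probability at least $1-Cn^{-2}$. This constant does not depend on $\eta$. Thus $|u_j|\le2C\sqrt\eta\,\delta\le\delta$ for small $\eta$.

By Lemmas 7 and 8, the hypotheses of Lemma 4 fail with probability at most $Cn^{-c}$. Burkholder's inequality gives $\|\sum_{j\le T}e_j\xi_j\|_8\le C\sqrt{\log n}$. Lemma 8 gives $\|\sum_{j\le T}|e_j|^3\|_8\le C\sum_jj^{-6/5}\le C$. Lemma 4 proves the second claim.

Finally, (8) and (9) give
$$|\hat\theta-\theta|\le C|\bar B-\theta||\hat\beta-\beta|+\frac Cm\Big(\Big|\sum_{j\le m}\xi_j\Big|+S_m\Big).$$
Since $\|\bar B-\theta\|_8\le C\sqrt{(\log n)/n}$, Hölder's inequality proves the third claim. □

The next lemma gives the sharp cost of exploration. It uses the standard redundancy bound for Bayes mixtures (Clarke and Barron 1990), with a different resolution in each coordinate.

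**Lemma 10.** *We have $\sum_{j\le m}\mathrm E|y_j|^3\le C$ and*
$$\sum_{j\le m}\mathrm E(q_j-r_j)^2\le\sigma^2(\log n+\log\log n)+C .$$

*Proof.* The first claim follows from Lemma 8 and (3). Let
$$Q=\{(z,b)\in\Theta:|z-\theta|\le n^{-1/2},\ |b-\beta|\le(\log n)^{-1/2}\}.$$
Then $\nu_0(Q)\ge c/\sqrt{n\log n}$. Since $\int_Q\ell_m\,d\nu_0\le1$, Jensen's inequality shows that the average of $\log\ell_m$ over $Q$ is at most $\frac12\log(n\log n)+C$. On the other hand,
$$\mathrm E\log\ell_m(v)=\sum_{j\le m}\mathrm E\big[\mathrm{kl}(q_j\|f+s_j)-\mathrm{kl}(q_j\|M_v(B_j))\big].$$

We have $|q_j-M_{v^*}(B_j)|\le Ce_j^2$. This is (1) when $\beta|e_j|\le\rho$, and otherwise it holds because $|e_j|\ge\rho/K$. The values of $M_v$ are bounded away from $0$ and $1$. So for $v\in Q$,
$$\mathrm{kl}(q_j\|M_v(B_j))\le C(q_j-M_v(B_j))^2\le C\Big(e_j^4+\frac1n+\frac{e_j^2}{\log n}\Big).$$
By Lemmas 7 and 8, the expectations of these terms sum to at most $C$. Averaging over $Q$ therefore gives
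$$\sum_{j\le m}\mathrm E\,\mathrm{kl}(q_j\|f+s_j)\le\tfrac12\log(n\log n)+C .$$

By Taylor's theorem, $(q_j-f-s_j)^2\le2\sigma^2\mathrm{kl}(q_j\|f+s_j)+C(|y_j|^3+\delta^3)$. The expected remainders have a bounded sum. By Lemma 9, $f+s_j=r_j$ for all $j\le m$ except with probability $Cn^{-2}$. □

It remains to show that exploitation adds only a constant, even though $\hat\beta$ is occasionally poor.

**Lemma 11.** *If $\tau$ is small enough, then $\sum_{j>m}\mathrm E|y_j|^3\le C$ and $\sum_{j>m}\mathrm E(q_j-r_j)^2\le C$.*

*Proof.* Let $\zeta=|\hat\theta-\theta|$, and note that $q_j-r_j=y_j-u_j$. Projecting a bid does not change its winning rate. Since $\theta$ is bounded away from $0$ and $1$, inequality (1) holds for all real $x$ with a larger constant. Hence, if $|u_j|\le\tau_j$,
$$|y_j-u_j|\le C_1\big(\zeta+|\hat\beta-\beta||u_j|+u_j^2\big), \tag{11}$$
where $C_1$ does not depend on $\tau$. Fix $\tau\le1/(8C_1)$.

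If $|u_j|>\tau_j$, then (3) gives
$$|y_j-u_j|\le C(\zeta+|u_j|),\qquad\operatorname{sign}(u_j)(u_j-y_j)\le C\zeta. \tag{12}$$
To check the second inequality, suppose that $u_j>0$ and let $x=\hat\theta+\Gamma u_j$. If $x\ge1$, then $q_j=1\ge r_j$. If $\theta\le x<1$, then $y_j\ge(\Gamma u_j-\zeta)/(4K^3)\ge u_j-\zeta$. If $x<\theta$, then $u_j\le\zeta$ and $y_j\ge-2K\zeta$. Negative $u_j$ is symmetric.

Put $\Lambda=C\big(1+\sqrt n\,\zeta+\mathbf 1[|\hat\beta-\beta|>\tau]\log n\big)$. Lemma 9 and Markov's inequality for the eighth moment give $\mathrm E\Lambda^4\le C$. By (11), (12) and the definition of $\tau_j$, we always have
$$\operatorname{sign}(u_j)(u_j-y_j)\le|u_j|/4+\Lambda/\sqrt k .$$

By (4), the increment $u_{j+1}-u_j$ has size at most $1/(k-1)$ and conditional mean $(u_j-y_j)/(k-1)$. Expanding the fourth power and using Young's inequality, we obtain
$$\begin{aligned}\mathrm Eu_{j+1}^4&\le\mathrm E\Big[u_j^4+\frac{u_j^4+4|u_j|^3\Lambda/\sqrt k}{k-1}+\frac{Cu_j^2}{k^2}+\frac C{k^4}\Big]\\&\le\Big(1+\frac{3}{2(k-1)}\Big)\mathrm Eu_j^4+\frac C{k^3}.\end{aligned}$$
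The factor in parentheses is at most $(k/(k-1))^{3/2}$. So $k^{3/2}\mathrm Eu_j^4$ grows by at most $Ck^{-3/2}$ in each step. Lemma 9 gives $\mathrm Eu_{m+1}^4\le C\delta^4$, and therefore
$$\mathrm Eu_j^4\le C\Big(\frac{\log^2n}{\sqrt n\,k^{3/2}}+\frac1{k^2}\Big)\le Ck^{-3/2}.$$

We sum over $j>m$, using the first of these bounds and $\tau_j^{-2}\le\tau^{-2}+k/\log^2n$. This gives
$$\sum\mathrm E|u_j|^3\le C,\qquad\sum\|u_j\|_4^2\le C\log n,\qquad\sum\mathrm Eu_j^4/\tau_j^2\le C .$$
In both cases of step 3, (11) and (12) imply
$$|y_j|\le C(\zeta+|u_j|),\qquad(y_j-u_j)^2\le C\big(\zeta^2+(\hat\beta-\beta)^2u_j^2+u_j^4/\tau_j^2\big).$$
Both claims now follow from Lemma 9. In particular, the middle term contributes at most $C\|\hat\beta-\beta\|_4^2\sum\|u_j\|_4^2\le C$. □

**Theorem 5.** *For every $K$-regular $\mathcal P$, MTB satisfies $R_n/\kappa\le2\log n+\log\log n+C$. In the partially observable situation, every rich class has*
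$$V_n=2\log n+\log\log n+O(1).$$
*If the agent is also told $\beta$, then $V_n=2\log n+O(1)$.*

*Proof.* Lemmas 1, 10 and 11 give the bound for MTB. If $\beta$ is given, replace the second factor of $\Theta$ by $\{\beta\}$ and set $\hat\beta=\beta$. The proofs are unchanged, except that now $\nu_0(Q)\ge c/\sqrt n$ in Lemma 10. This removes the term $\log\log n$. Theorem 4 gives both lower bounds. □

Without the quota, the same proofs determine the second term of the cost studied by Lai and Robbins (1979), in the case of binary responses.

**Corollary 2.** *Over all sequential designs with win/lose feedback and any rich class,*
$$\inf\sup\ \frac{\beta^2}{\sigma^2}\,\mathrm E\sum_{j\le n}(B_j-\theta)^2=\log n+\log\log n+O(1).$$

*Proof.* By (1) and (3), $|\beta^2e_j^2-y_j^2|\le C|y_j|^3$ and $\beta^2e_j^2\ge cy_j^2$. For the upper bound, run step 1 of MTB with $m=n$ and $s_j=0$. Lemmas 7 and 8 remain valid. The proof of Lemma 10 then bounds $\sum_j\mathrm Ey_j^2$ and $Z$ without using Lemma 9.

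For the lower bound, use a two-parameter family. We may assume $\mathrm ES_n\le C\log n$. As in Lemma 2, $\beta^2e_j^2\ge h(y_j)+c|y_j|^3$ after enlarging the constant in $h$. Inequality (7) does not use exactness, and $h\ge0$. Hence $\mathrm E[\beta^2S_n]\ge\sum_j\mathrm E\Delta_j^2+cZ-C$. Apply Lemmas 5 and 6. □

## Log-Normal Example

We check that the results cover the distributions used in the experiments of Morishita et al. (2020). We report no new simulations.

Suppose that $\log\mathcal P$ is concave, $\mathcal P$ is $C^3$ near $\theta$, and $\beta>0$. Concavity gives $f\mathcal P''(\theta)\le\beta^2$, so $\lambda\ge1/(2\beta)$. With $w=\beta(x-\theta)/f$, it also gives $\mathcal P(x)\le fe^w$. Hence
$$G(x)\ge\frac{f^2}\beta\big(1-(1-w)_+e^w\big)>0\qquad(x\ne\theta).$$
By Taylor's theorem and compactness, $\mathcal P$ is $K$-regular for some $K$.

A log-normal distribution truncated to $[0,1]$ has $\mathcal P(x)=\Phi(a+s^{-1}\log x)/\Phi(a)$, where $\Phi$ is the standard normal distribution function and $s>0$. It is log-concave because $\log\Phi$ is concave and increasing. With $z=\Phi^{-1}(f\Phi(a))$,
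$$\log\theta=s(z-a),\qquad\beta=\frac{\Phi'(z)}{s\theta\Phi(a)},\qquad\kappa=\sigma^2\Big(\frac1\beta+\frac{f(1+z/s)}{2\theta\beta^2}\Big).$$
The quantity $\beta\theta\log(1/\theta)=\Phi'(z)(a-z)/\Phi(a)$ is a nonconstant analytic function of $a$ alone, while $\partial\theta/\partial s\ne0$. So $(a,s)\mapsto(\theta,\beta)$ is locally invertible except at isolated values of $a$. Also, $\mathcal P$ is locally Lipschitz in $(a,s)$ in the supremum norm. Every open set of parameters therefore contains a two-parameter family. By Theorem 4, the term $\log\log n$ remains even if the agent knows that prices are log-normal.

For a sense of scale, take $f=\frac12$, $s=1$ and negligible truncation. Then $\kappa\approx1.02\,\theta$. With $n=50{,}000$, the term $\kappa\log\log n$ is the price of about $2.4$ impressions in a campaign of $25{,}000$. We have not evaluated the $O(1)$ remainders, which may exceed this term at such horizons.

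## Conclusion

We determined, up to an additive constant, the minimax cost of filling an impression quota in FP auctions with regular prices. Not knowing the price distribution raises the overspend from $\kappa\log n$ to $2\kappa\log n$. Not seeing the winning prices adds $\kappa\log\log n$, and knowing the density at the target quantile removes this addition. Sort-Then-Bid and Match-Then-Bid attain these values. The near equality that Morishita et al. (2020) observed for their own agents thus also holds for optimal ones, although the gap is unbounded.
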